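# Proper Learning of Polytrees with Unknown Skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytree is a Bayesian network whose skeleton is a forest. Discrete polytrees of bounded in-degree can be learned efficiently when the skeleton is given, and it has been open whether the skeleton can be dispensed with. We show that it can. Consider a polytree distribution on $n$ variables with $k$ states each and in-degree at most $d$. From $\tilde O(n^2k^{2d+2}/\varepsilon)$ observations, our method returns a polytree distribution of in-degree at most $d$ within Kullback–Leibler divergence $\varepsilon$. Its running time is polynomial in the sample size, $n^d$ and $k^d$. We assume neither faithfulness nor positivity, and we allow deterministic relations and arbitrarily weak edges. The method clusters the variables conditionally on each single variable, and then minimizes the entropy score exactly over all polytrees compatible with these clusters. The main step of the analysis turns the generating polytree into a compatible one, at a small cost in score, by moving the tails of its edges to ancestors. We also give a guarantee under misspecification.

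**Keywords:** Bayesian networks, polytrees, structure learning, proper learning, dynamic programming.

## 1 Introduction

Bayesian networks describe a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per variable. Finding the graph is NP-hard in general, even with unlimited data (Chickering et al., 2004). Trees are the classical exception. The algorithm of Chow and Liu (1968) fits them in polynomial time, and it has finite sample guarantees that need no condition on the parameters (Daskalakis and Pan, 2021; Bhattacharyya et al., 2023).

Polytrees are the natural next class. A variable may have several independent parents, while exact inference remains efficient (Pearl, 1988). Dasgupta (1999) showed that fitting the best polytree to an arbitrary distribution is NP-hard, already for in-degree two. This leaves the well-specified problem.

> Given independent observations from a polytree distribution $P$ of in-degree at most $d$, can one find in polynomial time a polytree distribution $Q$ of in-degree at most $d$ with $D_{\mathrm{KL}}(P\|Q)\le\varepsilon$?

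A learner whose output belongs to the model class in this way is called *proper*. Choo et al. (2024) ask whether the problem is computationally hard, and they solve it when the true skeleton is supplied. Bhattacharyya et al. (2024) extend that result to misspecified distributions. They also need the skeleton, and they note that no hardness result explains this need.

We answer the question affirmatively for every fixed $d$ and every alphabet size. Our method, cluster-admissible polytrees (CAP), does not estimate a skeleton first. It lists polynomially many candidates for the set of variables lying beyond an edge. It then chooses the skeleton and the orientation together.

### 1.1 Contributions

*(i) Exact optimization:* We define a data-dependent class of polytrees, called admissible. The entropy score can be minimized exactly over this class in $n^{O(d)}$ operations (Proposition 1). The method has no tuning parameter other than $d$.

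*(ii) Score gap:* Suppose that the low-order conditional independences of some polytree hold up to an error $\eta$. We prove that some admissible polytree scores at most $13n^2\eta$ worse (Theorem 2). Given exact entropies, CAP therefore finds a polytree that fits exactly whenever one exists.

*(iii) Finite samples:* CAP is a proper learner with sample size $\tilde O(n^2k^{2d+2}/\varepsilon)$ (Theorem 4). For an arbitrary distribution, its error is at most $O(n^2)$ times that of the best polytree, plus $\varepsilon$.

To our knowledge, this is the first polynomial-time proper learner for discrete polytrees with $d\ge2$ that needs neither the skeleton nor a condition on the parameters. We do not claim that the sample size is optimal. With a known skeleton, $\tilde O(nk^{d+1}/\varepsilon)$ observations suffice (Choo et al., 2024).

### 1.2 Related Work

Rebane and Pearl (1987) and Geiger et al. (1990) recover polytrees from the population distribution under non-degeneracy conditions. Finite sample recovery results rely on quantitative gap or faithfulness conditions (Gao and Aragam, 2021; Choo et al., 2024; Wang et al., 2024). We impose no such condition. The generating graph is then not identifiable, and our target is a polytree that fits the distribution.

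Ganian and Korchemna (2021) and Harviainen et al. (2026) study parameterized, exact and approximate algorithms for optimizing a given score over polytrees. In that setting, the score need not come from a polytree distribution.

The closest algorithms are those of Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) for undirected models of bounded treewidth. They partition the variables given each candidate separator and assemble the parts by dynamic programming, following Arnborg et al. (1987). We use the same two-stage design. Their guarantees concern strongly connected models, and their output is a junction tree, which need not correspond to a polytree. Optimizing over trees whose splits come from a given list is also familiar in phylogenetics (Bryant and Steel, 2001).

Our analysis reroutes edges. A one-step form of this move, which hands the children of a node to its parent, is used by Jakobsen (2021, Chapter 4) to bound score gaps of directed trees. Here an edge may move to any ancestor, and the moves must agree with $n$ noisy clusterings at once.

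### 1.3 Organization of the Paper

Section 2 introduces the score and shows why the skeleton is difficult to estimate separately. Section 3 presents the method. Section 4 bounds the score gap, and Section 5 gives the finite sample guarantee. Proofs are collected in Appendix A.

## 2 Score-based Learning of Polytrees

### 2.1 Setup and Score Function

Let $V=\{1,\dots,n\}$ index variables with values in $[k]=\{1,\dots,k\}$, where $n,k\ge2$ and $1\le d<n$. A *$d$-polytree* is a DAG on $V$ whose skeleton is a forest and whose in-degrees are at most $d$. An edge $u\to v$ has *tail* $u$ and *head* $v$. Its *head side* is the vertex set of the connected component of $v$ after the edge is deleted.

For a distribution $R$ on $[k]^V$, we write $H(A)$ for the entropy of the variables in $A$ and $I(A;B\mid C)$ for conditional mutual information. Logarithms are natural. Commas inside these expressions denote unions, and vertices are identified with singletons. The *score* of a DAG $G$ is

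$$\ell(G):=\sum_{v\in V}H(v\mid \mathrm{pa}_G(v)).$$

Among distributions that factorize along $G$, the closest one to $R$ is $R_G(x):=\prod_vR(x_v\mid x_{\mathrm{pa}_G(v)})$, and

$$D_{\mathrm{KL}}(R\|R_G)=\ell(G)-H(V). \tag{1}$$

We denote the minimum of (1) over all $d$-polytrees by $\mathrm{OPT}(R)$. The model is well specified when $\mathrm{OPT}(R)=0$.

### 2.2 Why Pairwise Skeleton Estimation Fails

If $X_1,X_2$ are independent fair bits and $X_3=X_1\oplus X_2$, all pairwise mutual informations vanish. Pairwise weights can thus miss edges. Ties cause a second difficulty, which occurs even when every edge is clearly visible.

**Example 1.** Let $a_1,a_2,b_1,b_2$ be independent fair bits. Set $a=a_1\wedge a_2$, $b=b_1\wedge b_2$ and $y=y'=(a,b)$. This distribution is generated by the 2-polytree with edges

$$a_1\to a\leftarrow a_2,\qquad b_1\to b\leftarrow b_2,\qquad a\to y\leftarrow b,\qquad y\to y'.$$

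Replacing $b-y$ by $b-y'$ gives a skeleton with the same pairwise weights, but none of its orientations fits the distribution. Since $a_1$ and $a_2$ are dependent given $a$, we need $a_1\to a\leftarrow a_2$. Since $a_1$ and $y$ are dependent, we then need $a\to y$. Similarly, we need $b\to y'$. Now $y\to y'$ would make $y$ independent of $b$, and $y'\to y$ would make $y'$ independent of $a$. ∘

## 3 Cluster-Admissible Polytrees (CAP)

### 3.1 The Population Algorithm

Fix a distribution $R$. Below, $u$ is either a vertex or $\emptyset$, which stands for no conditioning vertex.

**Definition 1 (Clusters).** For distinct $x,y\in V\setminus\{u\}$, the *link strength* given $u$ is

$$\lambda_u(x,y):=\max\big\{I(x;y\mid Z,u):\ Z\subseteq V\setminus\{x,y\},\ |Z|\le d-1\big\}.$$

For $t\in\mathbb R$, let $\Gamma_u(t)$ be the graph on $V\setminus\{u\}$ that joins $x$ and $y$ when $\lambda_u(x,y)>t$. A *$u$-cluster* is the vertex set of a connected component of $\Gamma_u(t)$ for some $t$.

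These are the clusters of single-linkage clustering. For each $u$ they form a laminar family, meaning that any two are disjoint or nested. The family contains all singletons of $V\setminus\{u\}$ and has at most $2n$ members.

**Definition 2 (Admissible polytrees).** A $d$-polytree is *admissible* if the vertex set $U$ of each of its connected components satisfies two conditions:

1. $U$ is an $\emptyset$-cluster.
2. For every edge $u\to v$ in $U$, the head side equals $U\cap C$ for some $u$-cluster $C$.

Different edges may use different thresholds. The empty graph is always admissible.

**Proposition 1 (Exact minimization).** *Given the entropies of all sets of at most $d+2$ variables, an admissible $d$-polytree of minimum score can be found with $n^{O(d)}$ arithmetic operations and comparisons.*

### 3.2 The Finite Sample Algorithm

Given $N$ independent observations, we apply Proposition 1 to their empirical distribution $\hat P$.

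**Algorithm 1 (CAP).**

1. Compute the empirical entropies of all sets of at most $d+2$ variables.
2. Compute the $u$-clusters for every $u\in V\cup\{\emptyset\}$.
3. Find an admissible $d$-polytree $\hat G$ of minimum empirical score.
4. Return the distribution $\hat Q$ on $\hat G$ with conditional probabilities

$$\hat Q(x_v=a\mid x_{\mathrm{pa}(v)}=s)=\frac{N_v(a,s)+1}{\sum_{a'}N_v(a',s)+k}. \tag{2}$$

Here $N_v(a,s)$ counts the observations with $x_v=a$ and $x_{\mathrm{pa}(v)}=s$.

An empirical entropy, multiplied by $N$, is the logarithm of a rational number with $O(N\log(N+1))$ bits. All comparisons can therefore be made exactly, and the running time is polynomial in $N$, $n^d$ and $k^d$.

## 4 Bounding the Score Gap

The generating polytree need not be admissible, even in the population. We show that little is lost by restricting the search to admissible polytrees. The result is deterministic and uses only the following local condition.

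**Definition 3 (Approximate Markov property).** Let $\eta\ge0$. A distribution is *$\eta$-Markov* with respect to $G$ if $I(A;B\mid C)\le\eta$ for all disjoint $A,B,C$ such that $C$ d-separates $A$ and $B$ in $G$ and $|A\cup B\cup C|\le 2d+2$.

**Theorem 2 (Score gap).** *If $R$ is $\eta$-Markov with respect to a $d$-polytree $G$, then there is an admissible $d$-polytree $G'$ with*

$$\ell(G')\le\ell(G)+13n^2\eta .$$

To see the idea, take $\eta=0$. Given $u$, the head side of an edge $u\to v$ is independent of the remaining variables. It is thus a union of $u$-clusters, but there can be exponentially many such unions. Suppose that useless edges have been deleted and that the head side is still not a single cluster. Then it contains an edge $w\to y$ whose endpoints are unlinked given $u$. We show that $u$ must be an ancestor of $w$ and must carry all the information that $y$ needs from $w$. We may therefore replace $w\to y$ by $u\to y$. This splits the head side and changes no in-degree.

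For $\eta>0$, each replacement has a cost, and it can force further replacements. We process the vertices in topological order and measure every cost in the original graph $G$. Each edge then moves at most once, and each move raises the largest cost by at most $5\eta$. Finally, two incomparable ancestors of a vertex are nearly independent. They can compete for an edge only if that edge is weak enough to be deleted.

**Corollary 3 (Population guarantee).** *For every distribution $R$, the polytree $\hat G$ of Proposition 1 satisfies*

$$D_{\mathrm{KL}}(R\|R_{\hat G})\le(13n^2+1)\,\mathrm{OPT}(R).$$

*In particular, if $R$ factorizes along some $d$-polytree, then it factorizes along $\hat G$.*

## 5 Finite Sample Guarantee

Theorem 2 applies directly to the empirical distribution. We need the empirical conditional mutual informations to be small at the d-separations of $G$. We do not need to estimate the other ones accurately, which is why the sample size is nearly linear in $1/\varepsilon$.

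**Theorem 4 (Proper learning).** *There is a universal constant $c$ with the following property. Let $P$ be any distribution on $[k]^V$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 1 on $N$ observations from $P$ satisfies*

$$D_{\mathrm{KL}}(P\|\hat Q)\le 53n^2\,\mathrm{OPT}(P)+c\,\frac{n^2k^{2d+2}\log^2(nkN/\delta)}{N}.$$

*In particular, if $P$ factorizes along a $d$-polytree and $\varepsilon\in(0,1)$, then*

$$N=O\!\left(\frac{n^2k^{2d+2}}{\varepsilon}\log^2\frac{nk^d}{\varepsilon\delta}\right)$$

*observations suffice for $D_{\mathrm{KL}}(P\|\hat Q)\le\varepsilon$ with probability at least $1-\delta$.*

By Pinsker's inequality, replacing $\varepsilon$ by $\varepsilon^2$ gives accuracy $\varepsilon$ in total variation.

## 6 Summary and Future Work

We have shown that discrete polytrees of bounded in-degree are properly learnable in polynomial time without knowledge of the skeleton. The output respects the given in-degree bound, and no condition on the conditional probabilities is needed.

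Two quantitative questions remain. Our sample size exceeds the known-skeleton bound by a factor of about $nk^{d+1}$. In the proof of Theorem 2, the extra factor $n$ arises because the thresholds may have to rise once per edge. We do not know whether an efficient proper learner can avoid it. We also do not know how far the factor $O(n^2)$ under misspecification can be reduced.

## Appendix A Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 1.** The link strengths and clusters can be computed with $n^{O(d)}$ operations.

We use the following routine twice. Suppose that a laminar family contains all singletons of a set $W$ and that each member has a cost in $[0,\infty]$. A cheapest partition of $W$ into members can then be found in polynomial time. Indeed, a cheapest partition of a member is either the member itself or the union of cheapest partitions of its maximal proper submembers. We compute these from the bottom up and combine them over the maximal members contained in $W$.

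Fix an $\emptyset$-cluster $U$. For $u\in U$, let $\mathcal L_u$ consist of the nonempty sets $U\cap C$, where $C$ is a $u$-cluster. This family is laminar, contains all singletons of $U\setminus\{u\}$, and has at most $2n$ members.

A *state* is a triple $(A,z,o)$ with $z\in A\subseteq U$ such that either

- $o\in U$ and $A\in\mathcal L_o$, or
- $o=\emptyset$ and $U\setminus A\in\mathcal L_z\cup\{\emptyset\}$.

Here $z$ is the vertex through which $A$ is attached to the rest of $U$. If $o\ne\emptyset$, we count $o$ as an additional parent of $z$.

A *solution* of the state is a connected polytree on $A$ with two properties. First, all in-degrees are at most $d$. Second, for each edge $u\to v$, its head side, enlarged by $U\setminus A$ if it contains $z$, belongs to $\mathcal L_u$. Let $\Phi(A,z,o)$ be the minimum of $\sum_{v\in A}H(v\mid\mathrm{pa}(v))$ over all solutions, with value $\infty$ if there is none.

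Deleting $z$ splits a solution into subtrees, each joined to $z$ by one edge. The enlarged head side of an edge within a subtree is the same whether it is computed in that subtree or in $A$. Hence a subtree on $B$ joined by $z\to v$ is a solution of $(B,v,z)$, and a subtree on $A_i$ joined by $x_i\to z$ is a solution of $(A_i,x_i,\emptyset)$. Conversely, such solutions on a partition of $A\setminus\{z\}$ combine to a solution of $(A,z,o)$, provided that $z$ receives at most $d$ parents. It follows that

$$\Phi(A,z,o)=\min\Big\{H(z\mid o,x_1,\dots,x_r)+\sum_{i=1}^r\Phi(A_i,x_i,\emptyset)+\Psi\Big(z,\ A\setminus\big(\{z\}\cup\textstyle\bigcup_iA_i\big)\Big)\Big\}.$$

The minimum runs over $0\le r\le d-\mathbf 1\{o\ne\emptyset\}$, disjoint sets $A_i\subseteq A\setminus\{z\}$, and vertices $x_i\in A_i$ with $U\setminus A_i\in\mathcal L_{x_i}$. The quantity $\Psi(z,W)$ is the cost of a cheapest partition of $W$ into members $B$ of $\mathcal L_z$, where $B$ costs $\min_{v\in B}\Phi(B,v,z)$. The laminar routine computes it.

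Every state on the right has a smaller first component than $A$. There are $O(n^3)$ states, and each minimum has at most $(2n^2+1)^d$ terms. Thus all values of $\Phi$ can be computed with $n^{O(d)}$ operations.

For any $z\in U$, the value $\Phi(U,z,\emptyset)$ is the smallest score of an admissible component with vertex set $U$. We assign this cost to $U$ and use the laminar routine to partition $V$ into $\emptyset$-clusters. Backtracking recovers the graph. □

### A.2 Proofs of Section 4

Throughout this section, $R$ is $\eta$-Markov with respect to $G$, and all graphical notions refer to $G$ unless stated otherwise. We write $u\preceq w$ if there is a directed path, possibly empty, from $u$ to $w$. We write $u\prec w$ if in addition $u\ne w$.

For an edge $e=(w\to v)$, let $V_e$ be its head side. Every $u\preceq w$ lies outside $V_e$. Define

$$K_e:=\{v\}\cup(\mathrm{pa}(v)\setminus\{w\}),\qquad s(e\mid u):=I(w;K_e\mid u),\qquad s(e):=s(e\mid\emptyset).$$

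Thus $s(e)$ measures the strength of $e$, and $s(e\mid u)$ measures the cost of moving its tail to $u$. Note that $|K_e|\le d$ and $s(e\mid w)=0$.

Removing elements of $C$ from $A$ and $B$ does not change $I(A;B\mid C)$. We do this without comment when applying Definition 3. We also use the following consequence of the chain rule:

$$I(A;B\mid C)\le I(A;D\mid C)+I(A;B\mid C,D). \tag{3}$$

Finally, we use one separation fact.

**(S)** *Any set that contains $w$ or contains $K_e$ d-separates the remaining vertices of $V\setminus V_e$ from the remaining vertices of $V_e$.*

Indeed, a path between these vertices uses $e$. If $w$ is in the conditioning set, it blocks the path as a non-collider. If $K_e$ is in the conditioning set, the path continues from $v$ either to a child or to another parent. In the first case $v$ blocks it, and in the second case that parent does.

**Lemma 5 (Local inequalities).** *Let $e=(w\to v)$ be an edge.*

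*(a) Let $u=\emptyset$ or $u\preceq w$. If $x\notin V_e$, $x\ne u$ and $y\in V_e$, then $\lambda_u(x,y)\le s(e\mid u)+2\eta$.*

*(b) If $u=\emptyset$ or $u\prec w$, then $s(e\mid u)\le\lambda_u(w,v)+\eta$.*

*(c) If $u\in V\setminus\{w,v\}$ and the path between $u$ and $w$ has a collider, then $s(e)\le\lambda_u(w,v)+\eta$.*

*(d) If $u'\preceq u\preceq w$, then $s(e\mid u)\le s(e\mid u')+2\eta$.*

*(e) Let $x,x'\preceq w$ be incomparable under $\preceq$. Let $f=e$, or let $f$ be an edge with $v\preceq\mathrm{tail}(f)$. Then*

$$s(f)\le s(f\mid x)+s(e\mid x')+3\eta .$$

**Proof.** (a) Fix $Z$ as in Definition 1. Let $A=(\{x\}\cup Z)\setminus V_e$ and $B=(\{y\}\cup Z)\cap V_e$. The chain rule and two applications of (3) give

$$I(x;y\mid Z,u)\le I(A;B\mid u)\le I(w;K_e\mid u)+I(w;B\mid u,K_e)+I(A;B\mid u,w).$$

The last two terms involve at most $2d+2$ and $d+3\le2d+2$ vertices, respectively. By (S), each is at most $\eta$.

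(b) Let $Z=\mathrm{pa}(v)\setminus\{w\}$. Then

$$s(e\mid u)=I(w;Z\mid u)+I(w;v\mid Z,u).$$

The paths from $w$ to $Z$ have the collider $v$, and $u$ is neither $v$ nor a descendant of $v$. The first term is therefore at most $\eta$. The second is at most $\lambda_u(w,v)$.

(c) With the same $Z$, we have $s(e)\le I(w;Z,u)+I(w;v\mid Z,u)$. The empty set d-separates $w$ from $Z\cup\{u\}$, and the claim follows.

(d) We may assume $u'\prec u\prec w$. Then $u$ d-separates $u'$ from $K_e$, and $w$ d-separates $u$ from $K_e$. Hence

$$H(K_e\mid u)\le H(K_e\mid u')+\eta,\qquad H(K_e\mid u,w)\ge H(K_e\mid w)-\eta\ge H(K_e\mid u',w)-\eta .$$

Subtracting the second inequality from the first proves the claim.

(e) By (3), $s(f)\le I(x;K_f)+s(f\mid x)$. Since $K_f\subseteq V_e$ and $x\notin V_e$, (3) and (S) give $I(x;K_f)\le I(x;K_e)+\eta$. This step involves at most $2d+1$ vertices. Two more applications of (3) yield

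$$I(x;K_e)\le I(x;x')+I(w;K_e\mid x')+I(x;K_e\mid x',w).$$

The directed paths from $x$ and $x'$ to $w$ first meet at a collider of the path between $x$ and $x'$. So the first term is at most $\eta$. The second equals $s(e\mid x')$, and the third is at most $\eta$ by (S). □

**Proof of Theorem 2.** We delete weak edges, assign a new tail to each remaining edge, verify admissibility, and bound the score.

*Step 1: Deleting weak edges.* Consider the $n$ values $\theta=(10n+3j)\eta$, for $j=0,\dots,n-1$. The intervals $(\theta,\theta+3\eta]$ are disjoint, and $G$ has at most $n-1$ edges. We can thus fix

$$\theta\in[10n\eta,\,13n\eta]\quad\text{such that no }s(e)\text{ lies in }(\theta,\theta+3\eta].$$

Call $e$ *weak* if $s(e)\le\theta$ and *strong* otherwise.

By Lemma 5(b), the endpoints of a strong edge are joined in $\Gamma_\emptyset(\theta+2\eta)$. By Lemma 5(a), no two vertices on opposite sides of a weak edge are joined. Vertices in different components of $G$ have link strength at most $\eta$, so they are not joined either. Consequently, after the weak edges are deleted, every component is an $\emptyset$-cluster.

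Fix one such component $T$, with vertex set $U$. Paths between vertices of $U$ are the same in $T$ and in $G$.

*Step 2: Assigning new tails.* We assign each edge $e$ of $T$ to a vertex $p(e)\in U$. The vertices of $U$ are processed in topological order.

While $u$ is being processed, call an edge *closed* if it has been assigned to some $u'\preceq u$. For an edge $e$ assigned to $u$, its *block* $B_e$ is the component of $\mathrm{head}(e)$ in $T$ after all closed edges are deleted. We process $u$ as follows.

1. Assign to $u$ every outgoing edge of $u$ in $T$ that is not closed.
2. While some block of an edge assigned to $u$ is not of the form $U\cap C$ for a $u$-cluster $C$, choose an edge $w\to v$ inside that block with the smallest $\lambda_u(w,v)$. Assign it to $u$ and update the blocks.

A singleton block has the required form, so the edge in rule 2 exists. We prove by induction that, if the $j$th assignment gives the edge $f$ to the vertex $u$, then:

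- **(I1)** $f$ has not been assigned before, and $u\preceq\mathrm{tail}(f)$.
- **(I2)** $s(f\mid u)\le5j\eta$.
- **(I3)** No edge on the directed path from $u$ to $\mathrm{head}(f)$ is assigned to a strict ancestor of $u$.

All strict ancestors of $u$ have already been processed, so (I3) remains true later. Also, (I1) for the earlier assignments implies $j\le n$.

We first record a consequence of (I1) for the current blocks.

**(B)** *If $p(e)=u$, then $e$ is the only edge of $T$ entering $B_e$. Every edge $g$ of $T$ leaving $B_e$ satisfies $p(g)\preceq u\preceq\mathrm{tail}(g)$.*

To see this, note that $B_e\subseteq V_e$. Let $g\ne e$ have exactly one endpoint in $B_e$. Then $g$ is closed and both its endpoints lie in $V_e$. Since $p(g)\preceq u\preceq\mathrm{tail}(e)$, the directed path from $p(g)$ to $\mathrm{head}(g)$ starts outside $V_e$. It must traverse $e$, so $\mathrm{head}(e)\preceq\mathrm{tail}(g)$. The block is connected and contains $\mathrm{head}(e)$, so the endpoint of $g$ that it contains is the tail. This proves (B).

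For an assignment under rule 1, any earlier assignment of $f$ would have made it closed. Moreover, $s(f\mid u)=0$ and the path in (I3) consists of $f$ alone. All three properties hold.

Now suppose that rule 2 chooses $f=(w\to v)$ inside $B_e$. Set

$$t:=5(j-1)\eta+4\eta .$$

By (B), (I2) and Lemma 5(d), each edge $g$ of $T$ entering or leaving $B_e$ satisfies $s(g\mid u)\le5(j-1)\eta+2\eta$. By Lemma 5(a), no edge of $\Gamma_u(t)$ joins $V_g$ to its complement. Every vertex of $U\setminus B_e$ is separated from $B_e$ by some such $g$. Hence no component of $\Gamma_u(t)$ meets both $B_e$ and $U\setminus B_e$.

If all edges inside $B_e$ had link strength greater than $t$, then $B_e$ would be the intersection of $U$ with one component of $\Gamma_u(t)$. Rule 2 would then not apply. Therefore

$$\lambda_u(w,v)\le t .$$

The path from $u$ to $w$ begins with the directed path from $u$ to $\mathrm{head}(e)$. If it were not directed, it would have a collider. Lemma 5(c) would then give $s(f)\le t+\eta\le5n\eta\le\theta$, although $f$ is strong. Thus $u\prec w$. Lemma 5(b) now gives $s(f\mid u)\le5j\eta$, which is (I2).

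Suppose that $f$ had already been assigned to a vertex $u'$. Since $f$ is not closed, $u'\not\preceq u$. Since $u'$ was processed earlier, $u\not\preceq u'$. Lemma 5(e) would give

$$s(f)\le5j\eta+5(j-1)\eta+3\eta\le\theta,$$

again a contradiction. This proves (I1).

Finally, the path from $u$ to $v$ consists of the path from $u$ to $\mathrm{head}(e)$, followed by edges inside $B_e$. The first part satisfies (I3) by induction, and no edge of the second part was closed. This proves (I3).

By (I1), the procedure terminates. Every edge is assigned, at the latest when its tail is processed, and

$$s(e\mid p(e))\le5(n-1)\eta\qquad\text{for every edge }e\text{ of }T. \tag{4}$$

From now on, $B_e$ denotes the block at the end of the processing of $p(e)$. It is the component of $\mathrm{head}(e)$ after deleting all edges $g$ with $p(g)\preceq p(e)$. It satisfies (B), and it is the intersection of $U$ with a $p(e)$-cluster.

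*Step 3: Admissibility.* Form a multigraph $T'$ on $U$ by replacing every edge $e$ of $T$ with

$$e':=\big(p(e)\to\mathrm{head}(e)\big).$$

For an edge $f$ of $T$, let $\pi_f$ be the directed path in $T$ from $p(f)$ to $\mathrm{head}(f)$. We claim that

$$p(f)\preceq p(g)\qquad\text{for every edge }g\text{ on }\pi_f. \tag{5}$$

Indeed, $p(f)\preceq\mathrm{tail}(g)$ and $p(g)\preceq\mathrm{tail}(g)$. If $p(f)$ and $p(g)$ were incomparable, Lemma 5(e) and (4) would give $s(f)\le10(n-1)\eta+3\eta\le\theta$, which is impossible. By (I3), $p(g)$ is not a strict ancestor of $p(f)$. This proves (5).

The edge $e'$ has exactly one endpoint in $B_e$, namely its head. Suppose that $f'$, for some $f\ne e$, also has exactly one endpoint in $B_e$. There are two cases.

- *$p(f)\in B_e$ and $\mathrm{head}(f)\notin B_e$.* The path $\pi_f$ leaves $B_e$ through an edge $g$. By (5) and (B), we have $p(f)\preceq p(g)\preceq p(e)\preceq\mathrm{tail}(e)$. Thus $p(f)\notin V_e$, which contradicts $B_e\subseteq V_e$.
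- *$p(f)\notin B_e$ and $\mathrm{head}(f)\in B_e$.* By (B), the path $\pi_f$ enters $B_e$ through $e$. By (5), $p(f)\preceq p(e)$, so $f$ is one of the edges deleted to form $B_e$. But $f$ lies on the path between $\mathrm{head}(e)$ and $\mathrm{head}(f)$, which both belong to $B_e$. This is a contradiction.

Hence $e'$ is the only edge of $T'$ between $B_e$ and $U\setminus B_e$. All $|U|-1$ edges of $T'$ are therefore bridges. It follows that the skeleton of $T'$ is a spanning tree of $U$, and that the head side of $e'$ is $B_e$. The in-degrees in $T'$ equal those in $T$.

Let $G'$ be the union of the graphs $T'$ over all components from Step 1. We have shown that $G'$ is an admissible $d$-polytree.

*Step 4: The score.* Set $p(e):=\emptyset$ for weak edges. Then $s(e\mid p(e))\le13n\eta$ for every edge of $G$.

Fix a vertex $v$ with incoming edges $e_i=(w_i\to v)$, for $i=1,\dots,r$. Write $p_i=p(e_i)$, $S=\mathrm{pa}_G(v)$ and $S'=\mathrm{pa}_{G'}(v)$. Then

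$$H(v\mid S')-H(v\mid S)\le I(v;S\mid S')=\sum_{i=1}^rI(w_i;v\mid p_i,O_i),$$

where $O_i$ consists of the vertices $p_j$ with $j\ne i$ and the vertices $w_j$ with $j<i$. Since $O_i\subseteq V_{e_i}$, (3) and (S) give

$$
\begin{aligned}
I(w_i;v\mid p_i,O_i)&\le I(w_i;v,O_i\mid p_i)\\
&\le s(e_i\mid p_i)+I(w_i;O_i\mid p_i,K_{e_i})\le(13n+1)\eta .
\end{aligned}
$$

The last mutual information involves at most $2d+1$ vertices. Summing over all edges yields

$$\ell(G')-\ell(G)\le(n-1)(13n+1)\eta\le13n^2\eta .\qquad\square$$

We use the following fact in both remaining results. Let $A,B,C$ be disjoint, let $F=A\cup B\cup C$, and let $Q_F$ be a distribution under which $A$ and $B$ are independent given $C$. Then

$$I_R(A;B\mid C)\le D_{\mathrm{KL}}(R_F\|Q_F). \tag{6}$$

Indeed, the difference between the two sides is the sum of $D_{\mathrm{KL}}(R_C\|Q_C)$ and the conditional divergences for $A$ given $C$ and for $B$ given $C$.

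**Proof of Corollary 3.** Let $G$ attain $\mathrm{OPT}(R)$. The distribution $R_G$ satisfies every d-separation of $G$ (Pearl, 1988). By (6) and the data processing inequality, $R$ is $\mathrm{OPT}(R)$-Markov with respect to $G$. The claim follows from Theorem 2 and (1). □

### A.3 Proofs of Section 5

Write $\hat{\mathbb E}$ for the average over the $N$ observations. The following lemma is a standard exponential-moment bound for log-likelihood ratios, in the style of Zhang (2006). We prove the version that we need.

**Lemma 6.** *Let $P,Q$ be distributions on a finite set, with $Q\ge e^{-b}$ everywhere, and let the observations be drawn from $P$. Put $D=D_{\mathrm{KL}}(P\|Q)$. Each of the following inequalities holds with probability at least $1-\gamma$:*

$$\hat{\mathbb E}\log\frac PQ\ \ge\ \frac D2-\frac{(b+2)\log(1/\gamma)}N,\qquad \hat{\mathbb E}\log\frac PQ\ \le\ 2D+\frac{(b+2)\log(1/\gamma)}N .$$

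**Proof.** Let $X\sim P$ and $Z=\log(P(X)/Q(X))\le b$. Set $\alpha=1/(b+2)$ and $g(z)=e^{-z}-1+z$. Since $\mathbb Ee^{-Z}\le1$, we have $\mathbb Eg(Z)\le D$.

For $z\le0$, the power series of $g$ gives $g(\alpha z)\le\alpha^2g(z)$. Also, $g(-\alpha z)\le\alpha^2z^2/2\le\alpha^2g(z)$.

For $0\le z\le b$, we have $g(z)\ge z^2/(z+2)\ge\alpha z^2$. The first inequality holds because $(z+2)e^{-z}+z-2$ vanishes at zero and is nondecreasing. Moreover, $g(\alpha z)\le\alpha^2z^2/2$, and $g(-\alpha z)\le\alpha^2z^2$ because $\alpha z\le1$.

Thus $g(\alpha Z)\le\alpha g(Z)/2$ and $g(-\alpha Z)\le\alpha g(Z)$ always. Consequently,

$$\mathbb Ee^{-\alpha Z}\le e^{-\alpha D/2},\qquad \mathbb Ee^{\alpha Z}\le e^{2\alpha D}.$$

Independence and Markov's inequality give the two claims. □

**Proof of Theorem 4.** Put $m=2d+2$, $M=\log(nkN/\delta)\ge1$ and $\Delta=\mathrm{OPT}(P)$. Let $G$ be a $d$-polytree with $D_{\mathrm{KL}}(P\|P_G)=\Delta$. All constants hidden in $O(\cdot)$ are universal. To *smooth* a conditional distribution means to mix it with the uniform distribution, giving the latter weight $1/(N+1)$.

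*Step 1: The empirical distribution is approximately Markov.* The method of types gives, for every $F\subseteq V$,

$$\mathbb P\big(D_{\mathrm{KL}}(\hat P_F\|P_F)>t\big)\le(N+1)^{k^{|F|}}e^{-Nt}$$

(Cover and Thomas, 2006, Theorem 11.2.1). There are at most $(n+1)^m$ sets with $|F|\le m$. With probability at least $1-\delta/4$, all of them satisfy

$$D_{\mathrm{KL}}(\hat P_F\|P_F)=O(k^mM/N).$$

Fix a d-separated triple $(A,B,C)$ as in Definition 3, and let $F=A\cup B\cup C$. By (6) and data processing, $I_P(A;B\mid C)\le\Delta$. Obtain $Q_F$ by smoothing each of the three factors of $P_CP_{A\mid C}P_{B\mid C}$. Under $Q_F$, the sets $A$ and $B$ are independent given $C$. Furthermore,

$$D_{\mathrm{KL}}(P_F\|Q_F)\le\Delta+3/N,\qquad Q_F\ge(N+1)^{-3}k^{-m}.$$

By (6),

$$I_{\hat P}(A;B\mid C)\le D_{\mathrm{KL}}(\hat P_F\|Q_F)=D_{\mathrm{KL}}(\hat P_F\|P_F)+\hat{\mathbb E}\log\frac{P_F}{Q_F}.$$

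There are at most $(3n+1)^m$ triples. By Lemma 6, with probability at least $1-\delta/4$ the last term is at most $2\Delta+O(m^2M^2/N)$ for all of them. On these two events, $\hat P$ is $\eta$-Markov with respect to $G$, where

$$\eta=2\Delta+O(k^mM^2/N).$$

Let $\hat\ell$ denote the empirical score. Theorem 2 and the choice of $\hat G$ give

$$\hat\ell(\hat G)\le\hat\ell(G)+13n^2\eta . \tag{7}$$

*Step 2: The empirical likelihood of the output.* Obtain $Q^\circ$ by smoothing each factor of $P_G$. Then $D_{\mathrm{KL}}(P\|Q^\circ)\le\Delta+n/N$ and $Q^\circ\ge e^{-b}$, where $b=n\log(k(N+1))$. By Lemma 6, with probability at least $1-\delta/4$,

$$\hat{\mathbb E}\log\frac P{Q^\circ}\le2\Delta+O(nM^2/N).$$

Empirical conditional distributions maximize the likelihood on a fixed graph, so $\hat\ell(G)\le-\hat{\mathbb E}\log Q^\circ$.

Now consider a vertex of $\hat G$ and a configuration of its parents that is observed $N'\ge1$ times. The probabilities in (2) are at least $N'/(N'+k)$ times the empirical conditional probabilities. Using them increases the total log-loss by at most $N'\log(1+k/N')\le k$. There are at most $nk^d$ such pairs of a vertex and a configuration, so

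$$-\hat{\mathbb E}\log\hat Q\le\hat\ell(\hat G)+nk^{d+1}/N .$$

Combining these bounds with (7), we obtain

$$\hat{\mathbb E}\log\frac P{\hat Q}\le(26n^2+2)\Delta+O(n^2k^mM^2/N). \tag{8}$$

*Step 3: From empirical to population divergence.* Let $\mathcal Q$ contain every distribution obtained from (2) by choosing a $d$-polytree and arbitrary counts in $\{0,\dots,N\}$. This class does not depend on the observations, and it contains $\hat Q$. Each member is at least $e^{-b}$ everywhere, and

$$\log|\mathcal Q|\le nd\log(n+1)+nk^{d+1}\log(N+1).$$

Apply the first inequality of Lemma 6 with $\gamma=\delta/(4|\mathcal Q|)$. With probability at least $1-\delta/4$, every $Q\in\mathcal Q$ satisfies

$$D_{\mathrm{KL}}(P\|Q)\le2\,\hat{\mathbb E}\log\frac PQ+O(n^2k^{d+1}M^2/N).$$

The four events hold together with probability at least $1-\delta$. Taking $Q=\hat Q$, inserting (8), and using $52n^2+4\le53n^2$ proves the first claim. The second follows by setting $\Delta=0$ and solving for $N$. □
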